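\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Lloc}{L^2_{\rm loc}}

\title[A trichotomy for control representations of spreads]{A trichotomy for stochastic control representations of spreads generated by roll-over risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

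\begin{document}

\begin{abstract}
We solve the power-type control problems by which Fontana, Pavarana and Runggaldier represent spot and forward spreads. We work in a Brownian filtration and assume that the fair spread $s$ is finite, with no Markov, smoothness or attainment hypothesis. For an exponent $\eta\in(0,1)$, the lender's value is $s^\eta$. For $\eta>1$, the borrower's value is $0$ or $s^\eta$ if the deflator is a true martingale, and $0$ or $+\infty$ if it is a strict local martingale. A moment condition, whose exponent is sharp, excludes the value zero. We also characterize the existence of optimal controls. Finally, if controls are square integrable under the real-world probability and the payoff is lost at explosion, then both representations hold for true and strict local martingale deflators alike, and the fair spread is the value of a zero-sum game with a unique saddle point.
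\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An agent who finances a position overnight may be unable to renew the loan at the benchmark rate. Borrowing at term removes this {\em roll-over risk}, and the price of the protection appears as a spread between term rates and risk-free rates (see \cite{BMSS23}). Fontana, Pavarana and Runggaldier \cite{FPR23} have studied these spreads under the benchmark approach of \cite{PH06}. In that approach, prices are computed under the real-world probability by means of a deflator $Y$, which may be a strict local martingale, and a risk-neutral probability need not exist. Real-world models for multiple term structures have since been developed further in \cite{FPT24}.

The main results of \cite{FPR23}, Theorems 3.12 and 3.16,\footnote{Statements of \cite{FPR23} are numbered as in the arXiv version.} build on \cite{GR13} and express a spot or forward spread $s$ through two control problems. A lender with exponent $\eta^-\in(0,1)$ maximizes a power-type functional, a borrower with exponent $\eta^+>1$ minimizes one, and their values satisfy
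\begin{equation}\label{eq:FPR}
(z_{\eta^-})^{1/\eta^-}=s=(z_{\eta^+})^{1/\eta^+}.
\end{equation}
These are verification theorems. They assume that the model is Markovian, that the value functions are smooth, that suitable powers of them lie in a uniqueness class, that optimal controls exist and that the candidate feedback controls are admissible.

The first contribution of the present paper is to compute the values without any of these hypotheses. In a Brownian filtration, write the fair spread as $s=E[Y_TG]$ with $G>0$, and assume that $s<+\infty$. Theorem \ref{thm:main} states that
\[
\begin{array}{ll}
z_\eta=s^\eta & \text{if }0<\eta<1,\\[2pt]
z_\eta\in\{0,s^\eta\} & \text{if }\eta>1\text{ and }Y\text{ is a martingale, or if }\eta<0,\\[2pt]
z_\eta\in\{0,+\infty\} & \text{if }\eta>1\text{ and }Y\text{ is a strict local martingale,}
\end{array}
\]
in each of the weak, feedback and strong formulations. Thus the borrower's half of \eqref{eq:FPR} holds if and only if the borrower's value is positive and finite. The value zero comes from a kind of doubling strategy and can occur in smooth Markovian models. It is excluded if $E[Y_TG^{(1-\eta)\nu}]<+\infty$ for some $\nu>1$, whereas $\nu=1$ does not suffice. It also follows that the hypotheses of \cite[Theorem 3.12]{FPR23} force a risk-neutral probability to exist.

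The second contribution is a necessary and sufficient condition for the existence of an optimal control in the weak and feedback formulations (Theorem \ref{thm:optimal}). For instance, if $\log G$ is bounded and $Y$ is a strict local martingale, the lender has an optimal control exactly when $\eta\leq1/2$.

The third contribution is a version of \eqref{eq:FPR} that does not need a risk-neutral probability. We keep the dynamics and the objectives, require the controls to be square integrable along real-world paths, and set the payoff to zero at explosion. Both identities then hold whenever $s<+\infty$, with unique optimal controls. They are special cases of a two-player game (Theorem \ref{thm:game}), which gives a precise meaning to the interpretation suggested in \cite[Remark 3.13]{FPR23}.

The closest result outside finance is due to Criens, Hartmann and Kupper \cite{CHK26}, who prove a multiplicative analogue of the formula of \cite{BD98} for $L^p$-norms with $p\geq1$. With $\eta=1/p$, their theorems give the lender's identity for nonnegative measurable functionals of Brownian motion, and of SDEs with locally Lipschitz coefficients of linear growth. For the lender, what we add is the case of strict local martingale deflators and the analysis of optimal controls. The minimization problems, which correspond to $p<1$, behave differently and account for most of our work (see Corollary \ref{cor:wiener}).

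Power transformations of HJB equations appear in \cite{DR93,BWK10}, and their connection with H\"older's inequality and R\'enyi divergences is studied in \cite{DT11,ACD15,KTF26}. For additive quadratic costs, \cite{DE26} show that a diffusion can be kept away from an accessible boundary at finite cost. The infinite value found here shows that the borrower's criterion does not share this property. To the best of our knowledge, the trichotomy and the sharp moment condition are new, the latter even for $Y\equiv1$.

Section \ref{sec:setup} sets up the control problems. Section \ref{sec:control} determines their values and optimal controls and gives examples. Section \ref{sec:game} is devoted to the game.

\section{A general setting for spreads and control problems}\label{sec:setup}

Spot and forward spreads can be treated together, as we explain in Section \ref{sec:fair}. The control problems are defined in Section \ref{sec:systems} and matched with those of \cite{FPR23} in Section \ref{sec:markov}.

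Fix $T>0$. Let $\Omega$ be the space of continuous $\R^d$-valued paths on $[0,T]$ starting at zero, with coordinate process $W$, Wiener measure $\bP$ and augmented filtration $(\cF_t)$. We write $\Lloc$ for the predictable $\R^d$-valued processes $k$ with $\int_0^T\|k_t\|^2\ud t<+\infty$ $\bP$-a.s. Predictable processes on $\Omega$ are always represented by non-anticipative Borel functionals of the path. Stochastic integrals are written $k\cdot W$, and $\cE(L)=\exp(L-\langle L\rangle/2)$. All martingale properties refer to $[0,T]$.

\subsection{Fair spreads}\label{sec:fair}

The data are a process $\theta\in\Lloc$ and a Borel function $G:\Omega\to(0,+\infty)$. We put
\[
Y:=\cE(-\theta\cdot W),\qquad s:=E[Y_TG],
\]
and we assume throughout that $s<+\infty$.

In the market of \cite{FPR23}, let $S^0$ be the savings account, $V^*$ the num\'eraire portfolio, $\varphi$ the funding-liquidity spread and $\hat P(\cdot,T)$ the price of a zero-coupon bond in units of $V^*$. The two cases of interest are the following.
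\begin{enumerate}[(i)]
\item If $Y=S^0/V^*$ and $G=\exp(\int_0^T\varphi_t\ud t)$, then $s$ is the fair {\em spot spread} for $[0,T]$.
\item If $Y=\hat P(\cdot,T)/\hat P(0,T)$ and $G$ is the spot spread for $[T,T+\delta]$, then $s$ is the fair {\em forward spread} for that period.
\end{enumerate}
Since nonnegative local martingales are supermartingales, $s$ is bounded by any nonnegative market spread satisfying the viability assumptions of \cite{FPR23}. Its finiteness is therefore no restriction.

By martingale representation, there is a unique $h\in\Lloc$ such that
\[
M_t:=s^{-1}E[Y_TG|\cF_t]=\cE\bigl((h-\theta)\cdot W\bigr)_t.
\]
The process $h$ is the volatility of the fair value $sM/Y$ of $G$. In particular,
\begin{equation}\label{eq:G}
G=s\exp\Bigl((h\cdot W)_T+\int_0^T\bigl(h_t^\top\theta_t-\tfrac12\|h_t\|^2\bigr)\ud t\Bigr).
\end{equation}
We define $\hat\bP$ by $\mathrm{d}\hat\bP=M_T\ud\bP$ and write $\hat E$ for its expectation. The process $\hat W:=W-\int_0^\cdot(h_t-\theta_t)\ud t$ is a $\hat\bP$-Brownian motion.

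\subsection{Control systems}\label{sec:systems}

\begin{defn}\label{def:system}
A {\em control system} consists of a filtered probability space $(\Omega',(\cG_t),R)$ satisfying the usual conditions, a $d$-dimensional $(\cG_t)$-Brownian motion $B$, and a progressively measurable process $a$ with $\int_0^T\|a_t\|^2\ud t<+\infty$ $R$-a.s. Its {\em state} and its {\em control} are
\[
\xi:=B+\int_0^\cdot a_t\ud t,\qquad \beta:=a+\theta(\xi).
\]
The system is a {\em feedback} system if $a$ is a non-anticipative functional of $\xi$, and a {\em strong} system if $a$ is a non-anticipative functional of $B$.
\end{defn}

The law of $\xi$ is absolutely continuous with respect to $\bP$ (see \cite[Section 7.1]{LS01}). Hence $k(\xi)$ is well defined and a.s. square integrable for every $k\in\Lloc$. Approximating $k$ by simple processes, in probability under $\bP$ and hence under the law of $\xi$, gives the substitution rule
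\begin{equation}\label{eq:subst}
(k\cdot W)\circ\xi=k(\xi)\cdot\xi.
\end{equation}
A control system is thus a solution on the whole of $[0,T]$ of
\begin{equation}\label{eq:state}
\mathrm{d}\xi_t=\bigl(\beta_t-\theta_t(\xi)\bigr)\ud t+\mathrm{d}B_t.
\end{equation}

For $\eta\in\R\setminus\{0,1\}$, put $\kappa:=\eta/(1-\eta)$. Then $\kappa>0$ for $\eta\in(0,1)$, $\kappa<-1$ for $\eta>1$, and $-1<\kappa<0$ for $\eta<0$. To each control system we attach
\[
N:=\beta\cdot B,\qquad A:=\int_0^\cdot\|\beta_t\|^2\ud t,\qquad
J:=E^R\bigl[G(\xi)^\eta e^{-\kappa A_T/2}\bigr]\in(0,+\infty],
\]
and we call $J$ its {\em objective}. Let $\cU$ be one of three classes: all systems (the weak formulation), the feedback systems, or the strong systems. The value of the control problem is
\begin{equation}\label{eq:value}
z_\eta:=\sup_{\cU}J\quad\text{if }\eta\in(0,1),\qquad\qquad
z_\eta:=\inf_{\cU}J\quad\text{if }\eta\notin[0,1].
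\end{equation}
A system in $\cU$ is {\em optimal} if $J=z_\eta<+\infty$.

\subsection{The Markovian case}\label{sec:markov}

In \cite{FPR23}, the market is driven by the strong solution $X=\Phi(W)$ of
\[
\mathrm{d}X_t=f(t,X_t)\ud t+g(t,X_t)\ud W_t,\qquad X_0=x,
\]
with values in a set $D\subseteq\R^n$. We understand pathwise uniqueness to hold up to any stopping time, as it does for locally Lipschitz coefficients, and we take the initial time to be zero without loss of generality. Moreover, $V^*_t=v^*(t,X_t)$ and $\hat P(t,T)=\hat p^T(t,X_t)$ for positive $\cC^{1,2}$ functions $v^*$ and $\hat p^T$. Consequently, $\theta_t=\theta(t,X_t)$, where $\theta=g^\top\nabla_x\log v^*$ in the spot case and $\theta=-g^\top\nabla_x\log\hat p^T$ in the forward case.

The controlled equations of \cite[Theorems 3.12 and 3.16]{FPR23} read
\begin{equation}\label{eq:markov}
\mathrm{d}X^u_t=\bigl(f-g\theta\bigr)(t,X^u_t)\ud t+g(t,X^u_t)\bigl(\beta_t\ud t+\mathrm{d}B_t\bigr),\qquad \beta=\pm|\kappa|^{-1/2}u,
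\end{equation}
with $u$ a.s. square integrable and with the upper sign for the lender. The objective is the expectation of the $\eta$-th power of the payoff multiplied by $\exp(\mp\frac12\int_0^T\|u_t\|^2\ud t)=e^{-\kappa A_T/2}$.

These are the problems \eqref{eq:value}. Indeed, for every control system, $\Phi(\xi)$ solves \eqref{eq:markov} by \eqref{eq:subst}. Conversely, let $X^u$ be a $D$-valued solution of \eqref{eq:markov}. Since $\theta$ is $g^\top$ times a continuous function, $a:=\beta-\theta(\cdot,X^u)$ is a.s. square integrable, and $\mathrm{d}X^u=f\ud t+g\ud\xi$. Girsanov's theorem and pathwise uniqueness give $X^u=\Phi(\xi)$ until $\int_0^\cdot\|a_t\|^2\ud t$ reaches any given level, and hence on $[0,T]$.

\section{Stochastic control representations of spreads}\label{sec:control}

Section \ref{sec:prelim} compares $J$ with $s^\eta$ and constructs nearly optimal systems. For the minimization problems, the comparison needs a martingale property. Section \ref{sec:irregular} shows that the value collapses to zero if this property fails for a single system with finite objective. The main theorems follow in Section \ref{sec:main}, and the examples in Section \ref{sec:examples}.

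\subsection{Preliminary results}\label{sec:prelim}

We use two facts about a continuous local martingale $L$ with $L_0=0$. In both, $\tau$ ranges over the stopping times bounded by $T$. The first is the criterion of Kazamaki and Sekiguchi \cite{KS83} (see also \cite[Corollary 1]{Ruf13}): $\cE(L)$ is a martingale if
\begin{equation}\label{eq:KS}
\sup_\tau E\bigl[\exp\bigl(cL_\tau+(\tfrac12-c)\langle L\rangle_\tau\bigr)\bigr]<+\infty\qquad\text{for some }c\neq1.
\end{equation}
The choices $c=0$ and $c=1/2$ give the conditions of Novikov and Kazamaki. The second fact is that
\begin{equation}\label{eq:sub}
E\bigl[e^{wL_\tau+b\langle L\rangle_\tau}\bigr]\leq E\bigl[e^{wL_T+b\langle L\rangle_T}\bigr],\qquad\text{for all }w\in\R\text{ and }b>0.
\end{equation}
This is clear for $w=0$. Otherwise $e^{wL+b\langle L\rangle}=\cE(-2bL/w)^{-w^2/(2b)}$ is a negative power of a positive supermartingale, and \eqref{eq:sub} follows from the conditional Jensen inequality.

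\begin{lem}\label{lem:identity}
For a control system, let $L:=\cE((h(\xi)-\beta)\cdot B)$. Then
\begin{equation}\label{eq:identity}
G(\xi)\,\cE(-N)_T=sL_T,\qquad J=s^\eta E^R\bigl[L_T^\eta\,\cE(\kappa N)_T^{1-\eta}\bigr].
\end{equation}
Moreover, for every Borel function $\Psi\geq0$ on $\Omega$,
\begin{equation}\label{eq:domination}
E^R\bigl[\cE(-N)_T\Psi(\xi)\bigr]\leq E[Y_T\Psi].
\end{equation}
If $\cE(-N)$ is a martingale, then equality holds in \eqref{eq:domination} and $Y$ is a martingale.
\end{lem}
\begin{proof}
By \eqref{eq:G}, \eqref{eq:subst} and \eqref{eq:state},
\[
G(\xi)=s\exp\Bigl((h(\xi)\cdot B)_T+\int_0^T\bigl(h_t(\xi)^\top\beta_t-\tfrac12\|h_t(\xi)\|^2\bigr)\ud t\Bigr).
\]
This gives the first identity. The second follows because $\cE(-N)^\eta\cE(\kappa N)^{1-\eta}=e^{-\kappa A/2}$.

Since $E^R[L_T]\leq1$, the first identity proves \eqref{eq:domination} for $\Psi=G$. The process $N$ does not depend on $G$, so \eqref{eq:domination} holds for every bounded positive $\Psi$, and then for every $\Psi\geq0$ by monotone limits. If $\cE(-N)$ is a martingale, the left-hand side defines a probability dominated by a measure of mass $E[Y_T]\leq1$. The two measures then coincide.
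\end{proof}

\begin{defn}\label{def:regular}
Let $\eta\notin[0,1]$. Put $\lambda:=-1$ if $\eta>1$ and $\lambda:=\kappa$ if $\eta<0$. A control system is {\em regular} if $\cE(\lambda N)$ is a martingale, and {\em irregular} otherwise.
\end{defn}

The next lemma is a form of H\"older's inequality. For $\eta\in(0,1)$, the same idea is used in \cite{CHK26}.

\begin{lem}\label{lem:bounds}
If $\eta\in(0,1)$, every system satisfies $J\leq s^\eta$. If $\eta\notin[0,1]$, every regular system satisfies $J\geq s^\eta$. In both cases, equality implies $\beta=(1-\eta)h(\xi)$, $\mathrm{d}t\otimes\mathrm{d}R$-a.e.
\end{lem}
\begin{proof}
For $x,y>0$, we have $x^\eta y^{1-\eta}\leq\eta x+(1-\eta)y$ if $\eta\in(0,1)$, and the reverse inequality if $\eta\notin[0,1]$. Equality holds only for $x=y$. Take $x=L_T$ and $y=\cE(\kappa N)_T$, both of which have expectation at most one. For a regular system, $E^R[x]=1$ if $\eta>1$, by Lemma \ref{lem:identity}, and $E^R[y]=1$ if $\eta<0$. The bounds now follow from \eqref{eq:identity}.

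Equality forces $x=y$ a.s. and $E^R[x]=E^R[y]=1$. Then $L$ and $\cE(\kappa N)$ are the same martingale, so that $h(\xi)-\beta=\kappa\beta$. It remains to note that $1+\kappa=1/(1-\eta)$.
\end{proof}

We turn to the construction of systems. Let $\beta\in\Lloc$, $\eta\in\R$ and $\gamma:=\beta-(1-\eta)h$. Inserting \eqref{eq:G} and collecting terms gives
\begin{equation}\label{eq:square}
\cE\bigl((\beta-\theta)\cdot W\bigr)_T\,G^\eta
=s^\eta M_T\,\cE(\gamma\cdot\hat W)_T\exp\int_0^T\Bigl(\eta\beta_t^\top h_t-\frac{\eta(1-\eta)}{2}\|h_t\|^2\Bigr)\ud t.
\end{equation}
Suppose that $\cE((\beta-\theta)\cdot W)$ is a martingale. Using it as a density, we obtain a feedback system with state $W$ and control $\beta$. By \eqref{eq:square}, its objective is
\begin{equation}\label{eq:girsanov}
J=s^\eta\hat E\Bigl[\cE(\gamma\cdot\hat W)_T\exp\Bigl(-\frac\kappa2\int_0^T\|\gamma_t\|^2\ud t\Bigr)\Bigr].
\end{equation}
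In particular, the control $(1-\eta)h$ yields a feedback system with $J=s^\eta$ provided that
\[
\Lambda:=\cE\bigl(((1-\eta)h-\theta)\cdot W\bigr)
\]
is a martingale. The following lemma decides when this happens.

\begin{lem}\label{lem:candidate}
Let $\eta\in\R\setminus\{0,1\}$. If $\eta=1/2$, suppose that $G$ is bounded. If $\eta\neq1/2$, suppose that
\begin{equation}\label{eq:momentq}
E[Y_TG^{\nu q}]<+\infty\quad\text{for some }\nu>1,\qquad\text{where }q:=\frac{(1-\eta)^2}{1-2\eta}.
\end{equation}
Then $\Lambda$ is a martingale if and only if $\eta\leq1/2$ or $Y$ is a martingale.
\end{lem}
\begin{proof}
Let $K:=-h\cdot\hat W$. Then $Y=M\cE(K)$, $\Lambda=M\cE(\eta K)$ and $\cE(K)_T=s/G$. Thus $Y$ is a $\bP$-martingale if and only if $\cE(K)$ is a $\hat\bP$-martingale, and likewise for $\Lambda$ and $\cE(\eta K)$.

If $\eta=1/2$, the variable $e^{\langle K\rangle_T/8}=\cE(K/2)_T(G/s)^{1/2}$ is $\hat\bP$-integrable, and Novikov's condition applies to $K/2$.

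Let $\eta\neq1/2$, and put $\mu:=1-q=\eta^2/(2\eta-1)$ and $\mu':=1-\nu q$. For every $y\in\R$ we have $\hat E[\cE(K)_T^{1-y}]=s^{-y}E[Y_TG^y]$. Hence \eqref{eq:momentq} shows that $\cE(K)_T^{\mu'}$ and $\cE(K)_T^{\mu}$ are $\hat\bP$-integrable. For the local martingale $\eta K$ and $c=\eta/(2\eta-1)\neq1$, condition \eqref{eq:KS} reads
\[
\sup_\tau\hat E\bigl[\cE(K)_\tau^\mu\bigr]<+\infty.
\]
If $\eta<1/2$, then $\mu<0$ and this follows from \eqref{eq:sub}. If $\eta>1/2$ and $Y$ is a martingale, then $\mu>1$ and it follows from Jensen's inequality. In both cases $\Lambda$ is a martingale.

Conversely, let $\eta>1/2$ and let $\Lambda$ be a martingale. Under $\mathrm{d}\bP^*=\cE(\eta K)_T\ud\hat\bP$, the process $K^*:=K-\eta\langle K\rangle$ is a local martingale, and
\[
\hat E\bigl[\cE(K)_\tau^{\mu'}\bigr]=E^*\Bigl[\exp\Bigl((\mu'-\eta)K^*_\tau+(\eta-\tfrac12)(\mu'-\mu)\langle K\rangle_\tau\Bigr)\Bigr].
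\]
Here $\mu'>\mu>1$. By \eqref{eq:sub}, the expression is largest at $\tau=T$, where it is finite. The family of variables $\cE(K)_\tau$ is therefore uniformly integrable under $\hat\bP$, and $Y$ is a martingale.
\end{proof}

Next we pass from feedback systems to strong ones. Approximation by simple drifts is classical (see \cite{BD98} and \cite[Theorem 3.3]{FUZ06}), but convergence in total variation does not control an unbounded objective. We therefore switch to a better approximation whenever the error reaches a prescribed level, which gives an almost sure bound.

\begin{lem}\label{lem:strong}
For every feedback system with objective $J$ and every $\eps>0$, there is a strong system whose objective lies between $e^{-(3+|\kappa|)\eps}J$ and $e^{(3+|\kappa|)\eps}J$.
\end{lem}
\begin{proof}
Realize the system on $\Omega$, so that $\xi=W$ and $B=W-\int_0^\cdot a_t\ud t$ under $R$. Choose non-anticipative processes $a^j$, each constant on the intervals $[t_i,t_{i+1})$ of a finite deterministic grid, such that $\gamma^j:=a^j-a$ satisfies $\int_0^T\|\gamma^j_t\|^2\ud t\to0$ in $R$-probability. Put
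\[
\Delta^j_t:=\int_0^t\bigl(\|\gamma^j_v\|^2+\|\gamma^j_v\|\|\beta_v\|\bigr)\ud v+\sup_{v\leq t}|(\gamma^j\cdot B)_v|.
\]
Then $\Delta^j_T\to0$ in probability. Passing to a subsequence, we may assume that $R(\Delta^j_T\geq\eps2^{-j})\leq2^{-j}$ for $j\geq1$. Take non-anticipative versions of the $\Delta^j$. There is a Borel set $\Omega_0$ of full $R$-measure on which all of them are continuous and nondecreasing and $\Delta^j_T<\eps2^{-j}$ for some $j$. On $\Omega_0$, define
\[
j(t):=\min\{j\geq1:\Delta^j_t<\eps2^{-j}\},\qquad a'_t:=a^{j(t)}_t,\qquad\gamma:=a'-a.
\]
Each path of $j(\cdot)$ is bounded, nondecreasing and right-continuous. The set $\{t:j(t)=j\}$ is an interval, on whose closure $\Delta^j\leq\eps2^{-j}$. Summing over $j$ gives
\[
\int_0^T\bigl(\|\gamma_t\|^2+\|\gamma_t\|\|\beta_t\|\bigr)\ud t\leq\eps,\qquad|(\gamma\cdot B)_T|\leq2\eps.
\]
Under $\mathrm{d}R'=\cE(\gamma\cdot B)_T\ud R$, the process $B':=W-\int_0^\cdot a'_t\ud t$ is a Brownian motion. We obtain a system with state $W$ and control $\beta+\gamma$. By the two estimates, the logarithm of
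\[
\cE(\gamma\cdot B)_T\exp\Bigl(-\frac\kappa2\int_0^T\bigl(\|\beta_t+\gamma_t\|^2-\|\beta_t\|^2\bigr)\ud t\Bigr)
\]
is at most $(3+|\kappa|)\eps$ in absolute value. This proves the bounds on the objective.

It remains to show that the system is strong. Let $\omega,\omega'\in\Omega_0$ satisfy $B'(\omega)=B'(\omega')$ on $[0,t]$, and let $t_0\leq t$ be maximal with $\omega=\omega'$ on $[0,t_0]$. Then $a'(\omega)=a'(\omega')$ on $[0,t_0]$. If $t_0<t$, both drifts are constant on some interval $[t_0,t_1)$ with $t_1>t_0$. The paths would then agree beyond $t_0$, a contradiction. Hence $\omega=\omega'$ on $[0,t]$.

By Blackwell's theorem \cite[Theorem III.26]{DM78}, a Borel function on $\Omega_0$ that is constant on the level sets of a Borel map into a Polish space is a Borel function of that map. Thus $W_t$ is a Borel function of $B'_{\cdot\wedge t}$ on $\Omega_0$, and $a'$ is adapted to the augmented filtration of $B'$.
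\end{proof}

\subsection{Irregular control systems}\label{sec:irregular}

The following proposition is the key step. By a well-known principle (see \cite{Fol72,DS95}), the mass lost by a strict local martingale is carried by paths along which its quadratic variation explodes. We steer the system towards those paths until the conditional expected total cost becomes small, and then return to the original control. The proof only uses stopped densities, so no extension of the probability space is needed.

\begin{prop}\label{prop:zero}
Let $\eta\notin[0,1]$. If $\cU$ contains an irregular system with $J<+\infty$, then $z_\eta=0$.
\end{prop}
\begin{proof}
Fix such a system and $\eps>0$. Recall that $\kappa<0$.

{\em Step 1: the conditioning.} Let $Z:=\cE(\lambda N)$ and $m:=1-E^R[Z_T]>0$. Define the c\`adl\`ag processes
\[
U_t:=1-\frac{E^R[Z_T|\cG_t]}{Z_t}\in[0,1],\qquad H_t:=\frac{Z_tU_t}{m}.
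\]
Then $H$ is a nonnegative local martingale with $E^R[H_0]=1$ and $H_T=0$. Let $\tau_n:=\inf\{t:A_t\geq n\}\wedge T$. The processes $Z$ and $H$ stopped at $\tau_n$ are martingales, so that
\[
\mathrm{d}Q_n:=Z_{\tau_n}\ud R,\qquad\mathrm{d}R_n:=H_{\tau_n}\ud R
\]
define probabilities with $R_n\leq Q_n/m$. Since $H_T=0$, we have $\tau_n<T$ and $A_{\tau_n}=n$ $R_n$-a.s.

The Kunita--Watanabe decomposition of the continuous martingale part of $U$ gives a predictable process $\zeta$ with $[U,B]=\int_0^\cdot\zeta_t\ud t$ and $\int_0^\cdot\|\zeta_t\|^2\ud t\leq[U]$. Put
\[
\psi:=\frac{\zeta}{U_-}\ind_{\{U_->0\}},\qquad\chi:=\lambda\beta+\psi.
\]
By the product rule, $\mathrm{d}[H,B]=H_-\chi\ud t$ on $\{H_->0\}$. Finally, let
\[
I_t:=E^R\bigl[G(\xi)^\eta e^{-\kappa A_T/2}\big|\cG_t\bigr],\qquad
C_t:=I_t\exp\Bigl(-\frac\kappa2\Bigl(\int_0^t\|\beta_v+\chi_v\|^2\ud v-A_t\Bigr)\Bigr)\in(0,+\infty],
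\]
and define the stopping time $\sigma:=\inf\{t\leq T:C_t\leq\eps\}$, with $\inf\emptyset=+\infty$. The processes $I$ and $A$ are right-continuous and the integral is nondecreasing. Hence $C_\sigma\leq\eps$ on $\{\sigma\leq T\}$.

{\em Step 2: $R_n(\sigma\leq\tau_n)\to1$.} Stopped at $\tau_n$, the process $U$ is a $Q_n$-martingale with values in $[0,1]$. Therefore $E^{Q_n}[\int_0^{\tau_n}\|\zeta_t\|^2\ud t]\leq1$. For $x>0$, optional stopping at the first time $U$ falls below $x$ gives $R_n(\inf_{t\leq\tau_n}U_t<x)\leq x/m$. Together with Markov's inequality, these bounds yield
\[
R_n\Bigl(\int_0^{\tau_n}\|\psi_t\|^2\ud t>x^{-3}\Bigr)\leq\frac{2x}{m},\qquad\text{for all }n\text{ and }x>0.
\]
Since $\beta+\chi=(1+\lambda)\beta+\psi$ and $A_{\tau_n}=n$, it follows that
\begin{equation}\label{eq:rate1}
\frac1n\int_0^{\tau_n}\|\beta_t+\chi_t\|^2\ud t\longrightarrow(1+\lambda)^2\qquad\text{in $R_n$-probability.}
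\end{equation}
Next, $N-\lambda A$ stopped at $\tau_n$ is a $Q_n$-martingale with second moment at most $n$. As $\log Z=\lambda(N-\lambda A)+\lambda^2A/2$ and $R_n\leq Q_n/m$, we obtain
\begin{equation}\label{eq:rate2}
\frac1n\log Z_{\tau_n}\longrightarrow\frac{\lambda^2}{2}\qquad\text{in $R_n$-probability.}
\end{equation}
Moreover, $E^{R_n}[I_{\tau_n}/Z_{\tau_n}]\leq J/m$, so the positive part of $n^{-1}\log(I_{\tau_n}/Z_{\tau_n})$ tends to zero in $R_n$-probability. Combining this with \eqref{eq:rate1} and \eqref{eq:rate2}, we find that $R_n(C_{\tau_n}\leq e^{c'n})\to1$ for every $c'>c$, where
\[
c:=\frac{\lambda^2}{2}-\frac\kappa2\bigl((1+\lambda)^2-1\bigr)=
\begin{cases}(1+\kappa)/2,&\text{if }\eta>1,\\-\kappa^2(1+\kappa)/2,&\text{if }\eta<0.\end{cases}
\]
In both cases $c<0$, which proves the claim.

{\em Step 3: the new system.} By Step 2, $E^R[H_\sigma\ind_{\{\sigma\leq\tau_n\}}]=R_n(\sigma\leq\tau_n)\to1$. Since $H$ is a nonnegative supermartingale, $E^R[H_{\sigma\wedge T}]=1$. Thus $\mathrm{d}R':=H_{\sigma\wedge T}\ud R$ defines a probability with density process $H_{\cdot\wedge\sigma}$, and $\sigma<T$ $R'$-a.s.

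By Girsanov's theorem for absolutely continuous measures \cite[Theorem III.3.11]{JS03}, the process $B':=B-\int_0^{\cdot\wedge\sigma}\chi_t\ud t$ is an $R'$-Brownian motion. Since $C_\sigma\leq\eps$ and $I>0$, the process $\chi\ind_{[0,\sigma]}$ is $R'$-a.s. square integrable. After completing the filtration, we obtain a control system with the same state $\xi$ and with control $\beta+\chi\ind_{[0,\sigma]}$. Conditioning on $\cG_{\sigma\wedge T}$ under $R$ shows that its objective is
\[
E^R\bigl[H_\sigma C_\sigma\ind_{\{\sigma\leq T\}}\bigr]\leq\eps.
\]
This proves the proposition for the class of all systems.

{\em Step 4: the other two classes.} If the given system is a feedback system, take $(\cG_t)$ to be the usual augmentation of the filtration of $\xi$. The new system is then again a feedback system.

If the given system is strong, realize it on $(\Omega,(\cF_t),\bP)$ with $B=W$, and consider the auxiliary data $(\tilde\theta,\tilde G):=(\beta,G\circ\xi)$. Their fair value is at most $s$, by \eqref{eq:domination}. Step 3 provides a feedback system for these data, with state $W$, control $\beta+\chi\ind_{[0,\sigma]}$ and objective at most $\eps$. Lemma \ref{lem:strong} then gives a strong system for these data, with state $\tilde\xi=\tilde B+\int_0^\cdot\tilde a_t\ud t$ and objective at most $2\eps$. The drift $\tilde a+a(\tilde\xi)$ defines a strong system for the original data, with state $\xi\circ\tilde\xi$ and control $\tilde a+\beta(\tilde\xi)$. It has the same objective, which completes the proof.
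\end{proof}

\begin{lem}\label{lem:moment}
Let $\eta\notin[0,1]$ and suppose that
\begin{equation}\label{eq:moment}
E\bigl[Y_TG^{(1-\eta)\nu}\bigr]<+\infty\qquad\text{for some }\nu>1.
\end{equation}
Then every control system with $J<+\infty$ is regular.
\end{lem}
\begin{proof}
Let $k:=|\kappa|$. Since $k\neq1$, we have $k/(k+1)>\min\{k,1\}/2=|\lambda|/2$. Condition \eqref{eq:moment} persists when $\nu$ is decreased, so we may assume that $w:=k/(k+\nu)\geq|\lambda|/2$. Note that $(1-w)k=w\nu$ and $(1-w)\eta+w(1-\eta)\nu=0$. H\"older's inequality and \eqref{eq:domination} therefore give
\begin{align*}
E^R\bigl[e^{-wN_T+w(\nu-1)A_T/2}\bigr]
&=E^R\Bigl[\bigl(G(\xi)^\eta e^{kA_T/2}\bigr)^{1-w}\bigl(\cE(-N)_TG(\xi)^{(1-\eta)\nu}\bigr)^w\Bigr]\\
&\leq J^{1-w}E\bigl[Y_TG^{(1-\eta)\nu}\bigr]^w<+\infty.
\end{align*}
As $\nu>1$, inequality \eqref{eq:sub} yields $\sup_\tau E^R[e^{-wN_\tau}]<+\infty$. Since $-w\leq\lambda/2<0$, Kazamaki's condition holds for $\lambda N$.
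\end{proof}

\subsection{Value functions and optimal controls}\label{sec:main}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\theta\in\Lloc$ and $G>0$ satisfy $s=E[Y_TG]<+\infty$. Let $\cU$ be the class of all systems, of feedback systems or of strong systems.
\begin{enumerate}[(i)]
\item If $0<\eta<1$, then $z_\eta=s^\eta$.
\item If $\eta>1$ and $Y$ is a martingale, or if $\eta<0$, then $z_\eta\in\{0,s^\eta\}$.
\item If $\eta>1$ and $Y$ is a strict local martingale, then $z_\eta\in\{0,+\infty\}$.
\item For $\eta\notin[0,1]$, we have $z_\eta=0$ if and only if $\cU$ contains an irregular system with finite objective. Under \eqref{eq:moment}, this does not occur.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Lemma \ref{lem:bounds} gives $z_\eta\leq s^\eta$. Let $a^*:=(1-\eta)h-\theta$ and $\beta^n:=\theta+a^*\ind_{\{\|a^*\|\leq n\}}$. As $\beta^n-\theta$ is bounded, $\beta^n$ is the control of a feedback system whose objective $J_n$ is given by \eqref{eq:girsanov}, with $\gamma=-a^*\ind_{\{\|a^*\|>n\}}$. The random variable in \eqref{eq:girsanov} tends to one in probability. Hence $\liminf_nJ_n\geq s^\eta$ by Fatou's lemma. Lemma \ref{lem:strong} extends the conclusion to strong systems.

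(iv) One implication is Proposition \ref{prop:zero}. If every system in $\cU$ with finite objective is regular, then $z_\eta\geq s^\eta>0$ by Lemma \ref{lem:bounds}. The last assertion is Lemma \ref{lem:moment}.

(iii) If $0<z_\eta<+\infty$, there is a system with finite objective, and it is regular by (iv). Lemma \ref{lem:identity} then shows that $Y$ is a martingale, a contradiction.

(ii) If $z_\eta>0$, then $z_\eta\geq s^\eta$ by (iv) and Lemma \ref{lem:bounds}. For the opposite inequality, let $G_n:=G+1/n$ if $\eta>1$ and $G_n:=G\wedge n$ if $\eta<0$. The exponent $q$ is negative in the first case and positive in the second, so $G_n$ satisfies \eqref{eq:momentq}. By Lemma \ref{lem:candidate} and \eqref{eq:girsanov}, there is a feedback system whose objective for $G_n$ equals $E[Y_TG_n]^\eta$. Its objective for $G$ is no larger, because $G^\eta\leq G_n^\eta$. Letting $n\to\infty$, and using Lemma \ref{lem:strong} for the strong class, gives $z_\eta\leq s^\eta$.
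\end{proof}

\begin{rem}[On the three formulations]
The three classes give the same value if $\eta\in(0,1)$ or if \eqref{eq:moment} holds. Without \eqref{eq:moment}, the theorem applies to each class separately. We do not claim that the value vanishes in all classes as soon as it vanishes in one.
\end{rem}

\begin{thm}\label{thm:optimal}
Let $\cU$ be the class of all systems or of feedback systems, and let $\eta\in\R\setminus\{0,1\}$. An optimal system exists if and only if $z_\eta>0$ and $\Lambda$ is a martingale. In that case $z_\eta=s^\eta$, every optimal system has control $\beta=(1-\eta)h(\xi)$, and the law of its state has density $\Lambda_T$ with respect to $\bP$. In particular:
\begin{enumerate}[(i)]
\item if $\eta\in(0,1)$ and the assumption of Lemma \ref{lem:candidate} holds, an optimal system exists if and only if $\eta\leq1/2$ or $Y$ is a martingale;
\item if $\eta\notin[0,1]$ and \eqref{eq:moment} holds, an optimal system exists if and only if $\eta<0$ or $Y$ is a martingale.
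\end{enumerate}
\end{thm}
\begin{proof}
If an optimal system exists, then $0<z_\eta<+\infty$. By Theorem \ref{thm:main}, $z_\eta=s^\eta$, and the system is regular when $\eta\notin[0,1]$. Lemma \ref{lem:bounds} gives $\beta=(1-\eta)h(\xi)$, that is, $a=a^*(\xi)$ with $a^*=(1-\eta)h-\theta$. Now apply Lemma \ref{lem:identity} to this system with the data $(-a^*,1)$ in place of $(\theta,G)$. The control is then zero and the deflator is $\Lambda$. Hence $\Lambda$ is a martingale and the law of $\xi$ has density $\Lambda_T$.

Conversely, if $\Lambda$ is a martingale, \eqref{eq:girsanov} provides a feedback system with $J=s^\eta$. If also $z_\eta>0$, Theorem \ref{thm:main} shows that this system is optimal.

Assertions (i) and (ii) follow from Theorem \ref{thm:main} and Lemma \ref{lem:candidate}. For (ii), note that \eqref{eq:moment} implies \eqref{eq:momentq}, because $q/(1-\eta)\in(0,1)$ when $\eta\notin[0,1]$.
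\end{proof}

In the Markovian case, if the fair spread is a $\cC^{1,2}$ function $s(t,x)$, It\^o's formula gives $h=g^\top\nabla_x\log s$. The optimal control of Theorem \ref{thm:optimal} is then the candidate proposed in \cite{FPR23}. The next corollary collects the consequences for spreads.

\begin{cor}\label{cor:spreads}
Consider a spot or a forward spread as in Section \ref{sec:fair}, with finite fair value $s$, and let $0<\eta^-<1<\eta^+$.
\begin{enumerate}[(i)]
\item The identity $(z_{\eta^-})^{1/\eta^-}=s$ holds.
\item The identity $(z_{\eta^+})^{1/\eta^+}=s$ holds if and only if $0<z_{\eta^+}<+\infty$. It implies that $S^0/V^*$ is a martingale in the spot case, and that $\hat P(\cdot,T)$ is a martingale in the forward case.
\item Suppose that $\varphi$ is bounded from below in the spot case, or that the spot spread for $[T,T+\delta]$ is bounded away from zero in the forward case. If the martingale property in (ii) holds, then $z_{\eta^+}=s^{\eta^+}$ and a feedback system achieves this value. Otherwise $z_{\eta^+}=+\infty$.
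\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorems \ref{thm:main} and \ref{thm:optimal}. In (iii), $G$ is bounded away from zero, so \eqref{eq:moment} holds.
\end{proof}

\begin{rem}[Relation to the verification theorems]
Theorems 3.12 and 3.16 of \cite{FPR23} assume that the borrower has an optimal control with finite objective. This alone gives $0<z_{\eta^+}<+\infty$, and hence \eqref{eq:FPR} for the fair spread. The smoothness and uniqueness hypotheses are only needed to identify the fair spread with a prescribed solution of the pricing PDE. In particular, whatever the uniqueness class, the spread represented in those theorems is the fair one. In the spot case, the same assumption makes $S^0_T/V^*_T$ the density of a risk-neutral probability on $\cF_T$.
\end{rem}

For $Y\equiv1$, we obtain the counterpart for $p<1$ of \cite[Theorem 2.1]{CHK26}.

\begin{cor}\label{cor:wiener}
Let $p<1$, $p\neq0$, and let $F:\Omega\to(0,+\infty)$ be Borel with $E[F^p]<+\infty$. Then
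\[
\inf_{u\in\Lloc}E\Bigl[e^{\frac12\int_0^T\|u_t\|^2\ud t}\,F\Bigl(W+\sqrt{1-p}\int_0^\cdot u_t\ud t\Bigr)\Bigr]\in\bigl\{0,\;E[F^p]^{1/p}\bigr\}.
\]
The infimum equals $E[F^p]^{1/p}$ if $E[F^{-y}]<+\infty$ for some $y>1-p$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} to strong systems with $\theta=0$, $\eta=1/p$ and $G=F^p$. Then $\kappa=-1/(1-p)$ and $G^{1-\eta}=F^{p-1}$.
\end{proof}

\subsection{Examples}\label{sec:examples}

The following examples, all with $d=1$, show that the values $0$ and $+\infty$ occur and that \eqref{eq:moment} is sharp.

\begin{ex}[The minimal market model]\label{ex:MMM}
Consider the version of the minimal market model of \cite[Chapter 13]{PH06} with $S^0\equiv1$ and $V^*=X$, where
\[
\mathrm{d}X_t=\mathrm{d}t+\sqrt{X_t}\ud W_t,\qquad X_0=1.
\]
Here $\theta=X^{-1/2}$, and $4X$ is a squared Bessel process of dimension four, so that $E[Y_T]=1-e^{-2/T}<1$. For constant $\varphi$, the fair spot spread is $s=e^{\varphi T}(1-e^{-2/T})$. The lender's value is $s^\eta$, and an optimal feedback control exists exactly when $\eta\leq1/2$. The borrower's value is $+\infty$ for every $\eta>1$.

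If instead $\eta>1$ and $\varphi_t=-1/(2(\eta-1)X_t)$, the system with $a=0$ has $J=1$. Theorem \ref{thm:main}(iii) then gives $z_\eta=0$.
\end{ex}

\begin{ex}[A doubling strategy in a smooth model]\label{ex:doubling}
Let $\theta=0$, $\varphi_t=-W_t^4$ and $\eta>1$, so that $Y\equiv1$ and $0<s\leq1$. Fix $\eps>0$, and put $\sigma_0:=0$ and $\sigma_{j+1}:=\inf\{t>\sigma_j:|B_t-B_{\sigma_j}|=1\}\wedge T$. If $\sigma_j<T$, let $\beta$ be equal on $(\sigma_j,\sigma_{j+1}]$ to the least positive integer $c$ such that
\[
\frac{|\kappa|}{2}\bigl(A_{\sigma_j}+c^2(T-\sigma_j)\bigr)-\eta\int_{\sigma_j}^T\Bigl(\bigl(\xi_{\sigma_j}-1+c(t-\sigma_j)\bigr)^+\Bigr)^4\ud t\leq\log\eps.
\]
Such an integer exists because the integral grows like $c^4$. This defines a system that is both strong and of feedback type, since $B$ and $\xi$ determine each other stage by stage. By continuity of $B$, there is a.s. an index $j$ with $\sigma_j<\sigma_{j+1}=T$. During that stage, $\xi_t\geq\xi_{\sigma_j}-1+c(t-\sigma_j)$. Hence $G(\xi)^\eta e^{-\kappa A_T/2}\leq\eps$ a.s., and $z_\eta=0$.
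\end{ex}

\begin{ex}[The exponent $\nu=1$ is not sufficient]\label{ex:sharp}
Let $\theta=0$ and $\eta\notin[0,1]$. For $t<T$, put $b_t:=(T-t)^{-1/2}$ and $\ell_t:=\int_0^tb_v^2\ud v$. Let
\[
\tau:=\inf\{t<T:(b\cdot W)_t-\ell_t=1\}\wedge T.
\]
Since $\ell_t\to+\infty$ as $t\to T$, a time change gives $\bP(\tau<T)=e^{-2}$. On $\{\tau<T\}$ we have $\cE(b\cdot W)_\tau=e^{1+\ell_\tau/2}$, so that $E[e^{\ell_\tau/2}\ind_{\{\tau<T\}}]\leq e^{-1}$. Define
\[
G:=c\exp\Bigl(\frac{\ell_\tau}{2(1-\eta)}\Bigr)\ \text{ on }\{\tau<T\},\qquad G:=1\ \text{ on }\{\tau=T\},
\]
with $c=1/2$ if $\eta>1$ and $c=2$ if $\eta<0$. Both $s$ and $E[G^{1-\eta}]$ are finite.

Take $\beta=b\ind_{[0,\sigma]}$, where $\sigma<T$ is the first time $b\cdot B$ reaches one. Then $\tau(\xi)=\sigma$, so the system is both strong and of feedback type, and $J=c^\eta$. If $\eta>1$, then $s\geq1-e^{-2}>c$. If $\eta<0$, then $s\leq1+2/e<c$. In both cases $J<s^\eta$, and Theorem \ref{thm:main} gives $z_\eta=0$.
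\end{ex}

\section{Spreads as values of a game between lender and borrower}\label{sec:game}

The borrower's problem can fail for two reasons. Preventing explosion may be infinitely expensive, as in Example \ref{ex:MMM}. A control may also be square integrable along the paths it produces without being so along real-world paths, as in Example \ref{ex:sharp}. In Section \ref{sec:killed} we change the notion of admissibility so as to remove both obstacles, and we let the two agents act at the same time. The resulting game is solved in Section \ref{sec:saddle}. Games representing nonlinear means of Gaussian functionals appear, with different payoffs, in \cite{vH18}.

\subsection{Control up to explosion}\label{sec:killed}

Let $\eta^-\in(0,1]$ and $\eta^+\in[1,+\infty)$, and define $\rho_\pm\geq0$ and $\eta>0$ by
\[
\rho_-^2:=\frac{1-\eta^-}{\eta^-},\qquad\rho_+^2:=\frac{\eta^+-1}{\eta^+},\qquad
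\frac1\eta:=\frac1{\eta^-}+\frac1{\eta^+}-1=1+\rho_-^2-\rho_+^2.
\]
The lender chooses $u\in\Lloc$ and the borrower chooses $v\in\Lloc$, both as functionals of the state. The state follows \eqref{eq:state} with $\beta:=\rho_-u-\rho_+v$, so each agent acts on the drift as in \eqref{eq:markov}.

Let $\tau_n$ be the first time $\int_0^\cdot(\|u_t\|^2+\|v_t\|^2+\|\theta_t\|^2)\ud t$ reaches $n$, with $\tau_n=+\infty$ if this does not happen on $[0,T]$. Under $\mathrm{d}\bP_n:=\cE((\beta-\theta)\cdot W)_{\tau_n\wedge T}\ud\bP$, the coordinate process solves \eqref{eq:state} up to $\tau_n$. We pay the objective only if there is no explosion, that is, we set
\begin{align*}
\Gamma(u,v)&:=\lim_{n\to\infty}E^{\bP_n}\Bigl[\ind_{\{\tau_n>T\}}\,G^\eta e^{\frac12\int_0^T(\|v_t\|^2-\|u_t\|^2)\ud t}\Bigr]\\
&\phantom{:}=E\Bigl[\cE\bigl((\beta-\theta)\cdot W\bigr)_T\,G^\eta e^{\frac12\int_0^T(\|v_t\|^2-\|u_t\|^2)\ud t}\Bigr].
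\end{align*}
The second equality holds by monotone convergence. The lender maximizes $\Gamma$ and the borrower minimizes it. If $\cE((\beta-\theta)\cdot W)$ is a martingale, there is no explosion and $\Gamma$ is the usual expected payoff.

\subsection{The value of the game}\label{sec:saddle}

\begin{thm}\label{thm:game}
Let $\theta\in\Lloc$ and $G>0$ satisfy $s=E[Y_TG]<+\infty$. Put $u^*:=\eta\rho_-h$ and $v^*:=\eta\rho_+h$. Then
\[
\Gamma(u,v^*)\leq\Gamma(u^*,v^*)=s^\eta\leq\Gamma(u^*,v),\qquad\text{for all }u,v\in\Lloc.
\]
The inequalities are strict unless $u=u^*$ and $v=v^*$ a.e., respectively, and $(u^*,v^*)$ is the only saddle point. In particular:
\begin{enumerate}[(i)]
\item if $\eta^+=1$, then $\max_{u\in\Lloc}\Gamma(u,0)=s^{\eta^-}$;
\item if $\eta^-=1$, then $\min_{v\in\Lloc}\Gamma(0,v)=s^{\eta^+}$;
\item if $1/\eta^-+1/\eta^+=2$, the value of the game is the fair spread $s$.
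\end{enumerate}
\end{thm}
\begin{proof}
Write $\bar u:=u-u^*$ and $\bar v:=v-v^*$. Since $\eta(\rho_-^2-\rho_+^2)=1-\eta$, we have
\[
\beta-(1-\eta)h=\rho_-\bar u-\rho_+\bar v,\qquad
\eta(1-\eta)\|h\|^2=\|u^*\|^2-\|v^*\|^2.
\]
Also $\eta\beta^\top h=u^\top u^*-v^\top v^*$. Completing the squares in \eqref{eq:square} therefore gives
\[
\Gamma(u,v)=s^\eta\hat E\Bigl[\cE\bigl((\rho_-\bar u-\rho_+\bar v)\cdot\hat W\bigr)_T\,e^{\frac12\int_0^T(\|\bar v_t\|^2-\|\bar u_t\|^2)\ud t}\Bigr].
\]
If $\bar v=0$, the expectation is at most one, with equality exactly when $\bar u=0$.

If $\bar u=0$, put $L:=\bar v\cdot\hat W$ and $b:=(1-\rho_+^2)/2>0$. The expectation equals $\hat E[e^{-\rho_+L_T+b\langle L\rangle_T}]$, which is at least one by \eqref{eq:sub} with $\tau=0$. The same bound holds with $b/2$ in place of $b$. Hence equality forces $\langle L\rangle_T=0$, that is, $\bar v=0$.

If $(u',v')$ is any saddle point, then
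\[
\Gamma(u^*,v')\leq\Gamma(u',v')\leq\Gamma(u',v^*)\leq s^\eta\leq\Gamma(u^*,v').
\]
Equality holds throughout, so $(u',v')=(u^*,v^*)$. Assertions (i), (ii) and (iii) are the cases $\rho_+=0$, $\rho_-=0$ and $\rho_-=\rho_+$.
\end{proof}

Parts (i) and (ii) are the two identities in \eqref{eq:FPR}. In this formulation they hold for every spot or forward spread of Section \ref{sec:fair} with finite fair value, including in the minimal market model. In case (iii), the two agents have the same influence on the drift. Their optimal actions cancel, as do their costs, and the spread is the value of the game without any power transformation.

\section{Conclusions}

In a Brownian market with a finite fair spread, the lender's problem always represents that spread. The borrower's problem does so exactly when its value is positive and finite, and this requires the deflator to be a true martingale. If explosion is allowed and controls are square integrable along real-world paths, both representations hold without that requirement and are special cases of one game.

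Our proofs rely on the continuity of the driving noise. Overnight rates jump, often at dates known in advance, and it would be of interest to know whether the trichotomy persists in models with such discontinuities.

\end{document}
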